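# THINK AT THE LAST CHANCE: AN EXACT LONG-HORIZON LAW FOR REPAIRING A FEW MISTAKES IN RUNTIME-AWARE RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much an agent gains from test-time planning when the time it spends planning is discounted. The agent has a base policy and a simulator of a stochastic MDP with $K$ actions, bounded rewards, effective horizon $H$, and an arbitrary countable state space. It makes $\lambda$ simulator calls per unit of time and may keep memory between steps. For fixed $k$, $K$, and accuracy $\varepsilon$, we show that speed $\lambda=\tilde O(H^k)$ suffices to match, up to $\varepsilon$ in normalized value, every policy that overrides the base policy at most $k$ times. Up to logarithms, this is the cost of enumerating the overrides in a deterministic environment.

An exact scaling law follows. Suppose that after every transition the base policy is suboptimal with probability at most $m/H$. Let $\rho=m/(1+m)$ and $\lambda=H^x$ with $k<x<k+1$. As $H\to\infty$ with the other parameters fixed, the minimax regret of *variable-compute* policies tends to exactly $\rho^{k+1}$. That of *uniform-compute* policies is asymptotically between $(1-1/K)\rho^k$ and $\rho^k$.

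Our main tool is a rule for when to think: search deeply only if a few rollouts suggest that the present opportunity will not recur. The rule also solves general optimal stopping with bounded rewards, to fixed accuracy, with a number of simulator calls linear in the horizon. Our constants are exponential in $\mathrm{poly}(k,1/\varepsilon)$.

## 1 INTRODUCTION

We study the exchange rate between test-time computation and reward in reinforcement learning (RL). A trained policy often acts well at most steps of a long episode and errs at a few. An agent with a simulator can try to find those steps and override the policy there, but the search delays every later reward. Anonymous (2026) formalized this tension with *runtime-aware MDPs (RAMDPs)*. They gave examples and experiments in which policies that vary their computation do better than policies that do not. Their work leaves open how much reward a given amount of computation buys, how much of that requires varying the computation, and where an agent should spend it.

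In a deterministic environment there is a simple benchmark. A plan that overrides the base policy $k$ times in $H$ steps is one of about $H^k$ candidates, and one rollout evaluates each candidate. In a stochastic environment, each override time is instead a stopping rule that depends on what the agent observes. There is no short list of candidates, and the best sampled trajectory may owe its return to luck. Whether to override now depends on whether to override at the next step, and so on through $H$ nested conditional expectations. We show that, at fixed accuracy and for a fixed number of overrides, this nesting costs only a polylogarithmic factor.

**Related works.** Sparse sampling plans in arbitrary state spaces at a cost exponential in the horizon (Kearns et al., 2002). Adaptive and multilevel methods improve the dependence on accuracy (Grill et al., 2016; Beck et al., 2025), but exponential dependence on $H$ is unavoidable in general (Belomestny, 2026). Rollout policies are cheap, but perform only one step of policy improvement (Tesauro & Galperin, 1996).

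For deterministic problems, limited discrepancy search enumerates a few overrides (Harvey & Ginsberg, 1995). Policy-guided search finds a solution in time inversely proportional to its likelihood under a prior (Orseau et al., 2018), and a related notion of coverage governs best-of-$n$ sampling from language models (Chen et al., 2025). We borrow the override count and the likelihood budget from these works.

The closest result for stochastic problems is due to Goldberg & Chen (2018). They approximate optimal stopping, which is essentially the case of one override, in time polynomial in the horizon with degree of order $1/\varepsilon$. Chen (2021) extends this approach to control with a bounded number of moves. We reduce the degree for optimal stopping to one, and determine the optimal degree for each fixed number of overrides.

Charging an agent for computation goes back to work on metareasoning (Russell & Wefald, 1991), and Fortnow & Santhanam (2010) do so by discounting. Ghugare et al. (2026) and Rusch et al. (2026) use complexity theory to construct MDPs that favor more computation or adaptive computation. We instead determine minimax performance in the simulator model.

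**Contributions.** After describing the setting (§2), we give a planner that nearly matches any policy on the episodes that have at most $k$ overrides and likelihood at least $1/n$ under a prior. For fixed $k$ and accuracy it needs speed $O(n\log^k n)$, regardless of the horizon and the state space (§3). We then derive the exact long-horizon regret for base policies with mistake rate at most $m/H$. The same result shows that, in the worst case, varying the computation is worth a factor $H^{1+o(1)}$ in speed (§3). Both results rest on a horizon-linear approximation scheme for optimal stopping (§4). All proofs are in §A.

## 2 PROBLEM SETTING (MDPS, BASE POLICIES, AND RUNTIME-AWARE PLANNERS)

**Markov decision process (MDP).** We consider a countable state set $\mathcal S$, a set $\mathcal A$ of $K\ge2$ actions, a transition function $P$, rewards $r(s,a)\in[0,1]$, and a start state $s_0$. The discount factor is $\gamma=1-1/H$ with $H\ge2$. All values are multiplied by $1-\gamma$, so they lie in $[0,1]$.

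Let $T$ be an independent random time with $\mathbb P(T\ge t)=\gamma^t$ for $t=0,1,\dots$. The value of a policy $\mu$ is then
$$V^\mu=\mathbb E^\mu[r(S_T,A_T)].$$
We call steps $0,\dots,T$ the *episode* and $r(S_T,A_T)$ its *payoff*. Policies may be randomized and history dependent, and $V^*:=\sup_\mu V^\mu$.

**Base policy and prior.** The agent is given a base policy $b:\mathcal S\to\mathcal A$. Taking an action other than $b(s)$ in state $s$ is an *override*. The agent may also be given a prior $\pi(\cdot\mid s)$ over actions, e.g., the softmax output of a network whose greedy action is $b(s)$. A *simulator call* at any pair $(s,a)$ returns $r(s,a)$, a fresh sample $s'\sim P(\cdot\mid s,a)$, and $b(s')$ and $\pi(\cdot\mid s')$.

**Runtime-aware planners.** A planner knows $H$ and its speed $\lambda\ge1$. It learns about the MDP only from simulator calls and from its real trajectory, along which it also sees $b$ and $\pi$. It may keep memory between steps. If it makes $N_h$ calls before action $h$, its runtime at that step is $1+N_h/\lambda$. Allowing fractional runtimes, the RAMDP objective of Anonymous (2026) becomes
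$$V_\lambda:=(1-\gamma)\,\mathbb E\sum_{h\ge0}\gamma^{\,h+(N_0+\dots+N_h)/\lambda}\,r(S_h,A_h).$$
The *regret* is $V^*-V_\lambda$, so the benchmark pays nothing for computation. A planner is *uniform-compute* if every $N_h$ equals a number $B$ fixed in advance. A *variable-compute* planner has no such restriction.

Since $1-\gamma^u\le u\ln(1/\gamma)\le 2u/H$ for $u\ge0$, we have
$$V_\lambda\ \ge\ \mathbb E[r(S_T,A_T)]-\frac{2}{\lambda H}\,\mathbb E[N_0+\dots+N_T].\tag{1}$$

**Example 1. Rollouts and best-of-$n$ both fail with one override.** Let $H$ be large, and let the base policy wait forever and earn nothing.

(i) Each state shows a fresh offer, uniform on $\{1/2,1\}$. Accepting it pays that amount at every step from then on. A rollout policy accepts the first offer, since it beats the base policy, and earns $3/4$. Waiting for an offer of $1$ earns $1-O(1/H)$.

(ii) There is a single offer of $0.6$ at step zero. If the agent declines, it may bet once on a fair coin, and a win pays $1$ forever. The best of many sampled trajectories declines and wins. An agent that follows it earns at most $1/2$.

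## 3 HOW MUCH DOES TEST-TIME COMPUTATION BUY?

Call an episode *$(k,n)$-covered* if it contains at most $k$ overrides and $\prod_{t=0}^T\pi(A_t\mid S_t)\ge1/n$. Define
$$U_{k,n}:=\sup_\mu\ \mathbb E^\mu\big[r(S_T,A_T)\,\mathbb I(\text{the episode is }(k,n)\text{-covered})\big].$$
In particular, $U_{k,n}$ is at least $V^*$ minus the probability that an optimal policy's episode is not covered. Our first result makes no assumption on the dynamics or on the quality of $b$ and $\pi$.

**Theorem 2** (Planning at nearly the price of $n$ rollouts)**.** For every integer $k\ge0$ and $\varepsilon\in(0,1)$ there is a constant $C=\exp(\mathrm{poly}(k,1/\varepsilon))$ with the following property. For every $H\ge2$ and $n\ge1$, the guarantee $V_\lambda\ge U_{k,n}-\varepsilon$ is achieved on every MDP, base policy, and prior by

1. a variable-compute planner, whenever $\lambda\ge C\,n\ln^k(en)$;
2. a uniform-compute planner, whenever $\lambda\ge C\,Hn\ln^k(en)$.

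Over a whole episode, the first planner makes $O(Hn\ln^k(en))$ calls in expectation. For comparison, sampling $n$ episodes from the prior takes $Hn$ calls. A prior that points to the likely mistakes makes $n$ small. When no prior is available, we can spread one evenly over time.

**Corollary 3** (Repairing $k$ mistakes)**.** Fix $k$, $K$, and $\varepsilon$. There is a constant $C'$ such that, at any speed $\lambda\ge C'H^k\ln^{k+1}H$, a variable-compute planner without a prior satisfies
$$V_\lambda\ \ge\ V^\mu-\mathbb P^\mu(\text{more than $k$ overrides at steps }1,\dots,T)-\varepsilon$$
for every $K$-action MDP, base policy, and policy $\mu$. A uniform-compute planner does the same at any speed $\lambda\ge C'H^{k+1}\ln^{k+1}H$.

These speeds cannot be improved by a power of $H$. Call a state a *mistake* if $b(s)$ is not an optimal action there. Let $\mathcal C_H(m,K)$ be the class of $K$-action MDPs and base policies satisfying
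$$\mathbb P_{s'\sim P(\cdot\mid s,a)}(s'\text{ is a mistake})\le m/H\qquad\text{for all }(s,a).$$
In this class an episode meets at most $m$ mistakes on average after the start state. Let $\mathcal R^{\rm var}_H(\lambda)$ and $\mathcal R^{\rm unif}_H(\lambda)$ be the minimax regrets over the class for the two kinds of planners.

**Theorem 4** (Long-horizon scaling law)**.** Fix $m>0$, $K\ge2$, an integer $k\ge0$, and $x\in(k,k+1)$. Let $\rho:=m/(1+m)$. Then
$$\lim_{H\to\infty}\mathcal R^{\rm var}_H(H^x)=\rho^{k+1},$$
and
$$\Big(1-\frac1K\Big)\rho^k\ \le\ \liminf_{H\to\infty}\mathcal R^{\rm unif}_H(H^x)\ \le\ \limsup_{H\to\infty}\mathcal R^{\rm unif}_H(H^x)\ \le\ \rho^k.$$

The limiting regret is thus a staircase in $\log_H\lambda$. Each factor $H$ of speed repairs one more mistake and multiplies the regret by $\rho$. Up to the factor $1-1/K$, uniform-compute planners are one stair behind, and they are strictly worse whenever $m<K-1$. For instance, take $m=1$, $K=20$, and speed $H^{2.5}$. The limiting regret is $0.125$ with variable computation and at least $0.2375$ without it.

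## 4 DECIDING WHEN TO THINK

Choosing the time of the next override is an optimal stopping problem along the base policy's trajectory. We first solve such problems in general.

Let $X_0,X_1,\dots,X_\zeta$ be a Markov chain that, from every state, almost surely ends at a *terminal* state. Each state $x$ reveals whether it is terminal, and shows a reward $z(x)\in[0,1]$. A state may record the whole history, so arbitrary dependence is allowed. For nonterminal $x$, let
$$v(x):=\sup_{1\le\tau\le\zeta}\mathbb E_x[z(X_\tau)],$$
where $\tau$ ranges over stopping times. We can sample a transition from any state at a nonnegative, possibly random, cost.

**Theorem 5** (Optimal stopping at the price of a constant number of paths)**.** Suppose that sampling a complete path from any state has expected cost at most $W$. For $\delta\in(0,1/2)$ there is $f(\delta)=\exp(O(\delta^{-3}\ln(1/\delta)))$ such that each of the following has expected cost at most $f(\delta)W$ from any nonterminal $x$:

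1. computing an estimate $\hat v\in[0,1]$ with $\mathbb E|\hat v-v(x)|\le\delta$;
2. following one path online and stopping it at a time $\tau$ with $\mathbb E_x[z(X_\tau)]\ge v(x)-\delta$.

In particular, a problem with $H$ periods needs at most $f(\delta)H$ sampled transitions in expectation.

**The last-chance rule.** Group the rewards into a constant number of levels. At each state, launch a constant number of *probes*. A probe is a simulated continuation that is halted as soon as it returns to the current level. *Mark* the state if some probe ends without returning. The agent considers stopping only at marked states.

Three facts make this work. First, each level has at most one last visit, so the expected number of marks does not grow with the horizon. Second, an agent that wishes to stop can wait for a marked state of the same level, and this rarely fails. Third, the excursions between successive visits to one level are disjoint, so all the probes along a path cost as much as a constant number of paths. The marked states therefore form a short chain that is cheap to sample, and we solve it by sparse sampling (Broadie & Glasserman, 1997; Kearns et al., 2002).

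In Example 1(i), each offer recurs quickly, so probes are short and marks are rare. In Example 1(ii), the offer never recurs, so the agent searches at once. The rule responds to whether an opportunity is about to disappear, and makes no reference to the distance to a goal.

**From stopping to planning.** The reward for stopping is the value of the best override, given one fewer override afterwards. We estimate this reward recursively, and share the budget $n$ among the candidate overrides in proportion to their likelihood. The shares sum to at most $n$, which keeps the cost nearly linear in $n$ through all $k$ levels of the recursion.

## 5 CONCLUSIONS

For a fixed number of overrides and fixed accuracy, planning in a stochastic environment costs about as much as enumeration in a deterministic one (§3). For base policies with mistake rate at most $m/H$, this gives the exact long-horizon regret of variable-compute planners between the jumps of a staircase, and shows that varying the computation can be worth a factor of the horizon in speed. The planner achieves this by reserving its deep searches for a bounded number of last chances (§4).

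**Limitations and future work.** Our constants are too large for direct use, and we do not know whether their dependence on $k$ and $1/\varepsilon$ can be made polynomial. Runtime is measured in calls to an exact simulator. Our planner carries three numbers between steps (the remaining overrides, the remaining budget, and a count of marks), whereas the policies of Anonymous (2026) restart their computation at every step. The lower bounds allow arbitrary memory. Theorem 4 does not cover integer $x$, and leaves a factor $1-1/K$ in the uniform-compute regret.

## A DETAILED PROOFS

We repeatedly use the fact that independent random seeds cannot increase an optimal stopping value. Indeed, once we condition on all the seeds, a randomized rule is an ordinary stopping time.

### A.1 Proof of Theorem 5

*Proof.* Set
$$R:=\lceil4/\delta\rceil,\qquad M:=R(R+1),\qquad D:=RM,\qquad w:=R^2D^4.$$
The *level* of $x$ is $\ell(x):=\lfloor Rz(x)\rfloor\in\{0,\dots,R\}$. Let $h(x)$ be the probability that the chain started at $x$ does not visit level $\ell(x)$ at any time $t\ge1$. For terminal $x$ we have $h(x)=1$.

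A probe from $x$ samples the chain until it returns to level $\ell(x)$ or terminates. At each state $X_t$ with $t\ge1$ we run $R$ fresh probes, and mark the state if one of them does not return. Given the path, the marks are independent, and $X_t$ is marked with probability $1-(1-h(X_t))^R$. The terminal state is always marked.

**Step 1: there are few marks.** By the Markov property, $h(X_t)$ is the conditional probability, given $X_0,\dots,X_t$, that time $t$ is the last visit to its level. Each level has at most one last visit, so $\mathbb E\sum_{t=1}^\zeta h(X_t)\le R+1$. Since $1-(1-h)^R\le Rh$, the expected number of marks is at most $M$. Markov's inequality gives
$$\mathbb P(\text{more than }D\text{ marks})\le1/R.\tag{2}$$

**Step 2: marks are cheap.** Let $c(x)$ be the expected cost of one transition from $x$. Let $t^+$ be the first time after $t$ at which the path visits level $\ell(X_t)$, or $\zeta$ if there is no such time. By the Markov property, one probe from $X_t$ has expected cost
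$$\mathbb E\Big[\sum_{t\le i<t^+}c(X_i)\ \Big|\ X_0,\dots,X_t\Big].$$
As $t$ ranges over the visits to one level, the intervals $[t,t^+)$ are disjoint. Hence one probe from each of these visits costs at most $\mathbb E\sum_{i<\zeta}c(X_i)\le W$ in total. There are $R+1$ levels and $R$ probes per visit. A complete path with all its marks therefore has expected cost at most $(1+M)W$.

**Step 3: waiting for a mark loses little.** Let $\tau\in[1,\zeta]$ be any stopping time of the unmarked chain. Let $\tau'$ be the first marked time $t\ge\tau$ with $\ell(X_t)=\ell(X_\tau)$, if there is one.

Consider a visit to this level at a time $t\ge\tau$, such that no visit to the level in $[\tau,t)$ was marked. Condition on the path up to $t$ and the marks before $t$, and write $h=h(X_t)$. The visit is both unmarked and the last one with probability $h(1-h)^R$. It is marked with probability
$$1-(1-h)^R\ \ge\ Rh(1-h)^{R-1}\ \ge\ R\cdot h(1-h)^R.$$
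Take expectations and sum over $t$. Since the path is finite, we obtain
$$\mathbb P(\tau'\text{ exists})\ \ge\ R\,\mathbb P(\tau'\text{ does not exist}).$$
So $\tau'$ exists with probability at least $1-1/R$. When it does, $z(X_{\tau'})\ge z(X_\tau)-1/R$.

**Step 4: solving the short problem.** Let $Y_1,Y_2,\dots$ be the successive marked states. By the strong Markov property they form a Markov chain, even given the whole earlier path and its marks. Set $v_0:=0$, set $v_d:=0$ at terminal states, and otherwise define
$$v_d(x):=\mathbb E_x\big[\max\{z(Y_1),v_{d-1}(Y_1)\}\big].$$
By backward induction, $v_D(x)$ is the best expected reward of a rule that may stop only at the first $D$ marks, and earns zero if it does not stop. Such a rule is randomized, so $v_D\le v$. Step 3 and (2) give the other side:
$$v(x)-3/R\ \le\ v_D(x)\ \le\ v(x).\tag{3}$$

Set $\hat v_0:=0$, and $\hat v_d:=0$ at terminal states. Otherwise, let $\hat v_d(x)$ be the average of $w$ independent copies of $\max\{z(Y_1),\hat v_{d-1}(Y_1)\}$. The maximum is $1$-Lipschitz in its second argument, and an average of $w$ independent $[0,1]$-valued variables has standard deviation at most $1/(2\sqrt w)$. Induction on $d$ gives, for all $x$,
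$$\mathbb E|\hat v_d(x)-v_d(x)|\le\frac{d}{2\sqrt w}.\tag{4}$$
By (3) and (4), $\hat v:=\hat v_D(x)$ has expected error at most $4/R\le\delta$.

**Step 5: stopping online.** At the $i$-th marked state, compute a fresh estimate $\hat v_{D-i}(Y_i)$, and stop if $z(Y_i)\ge\hat v_{D-i}(Y_i)$. This rule stops by the $D$-th mark or the terminal state, whichever comes first. For any reals $z,u,\hat u$,
$$\max\{z,u\}-\big(z\,\mathbb I(z\ge\hat u)+u\,\mathbb I(z<\hat u)\big)\le|\hat u-u|.$$
Apply this with $u=v_{D-i}(Y_i)$. By (4) and backward induction, each of the at most $D$ decisions loses at most $D/(2\sqrt w)$ in expectation. The rule therefore earns at least $v_D(x)-1/(2R)\ge v(x)-\delta$.

**Step 6: cost.** Each estimate samples at most $w+\dots+w^D\le2w^D$ transitions of the marked chain. By Step 2, each such transition has expected cost at most $(1+M)W$. The online rule uses one marked path and at most $D$ estimates. Both claims thus hold with
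$$f(\delta):=(2Dw^D+1)(1+M)=\exp(O(R^3\ln R)).\qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* Let $\delta:=\varepsilon/(15(k+1)^2)$ and $f:=f(\delta)$. Let $L$ be the smallest odd integer with $L\ge8\ln(n/\delta)$.

We view discounting as termination. After action $a$ in state $s$, the episode ends with probability $1-\gamma$ and pays $r(s,a)$. Simulations flip this coin themselves. In the real environment the planner behaves as if the episode has not ended, which gives the correct process up to time $T$.

**Step 1: the stopping problems.** An *entry point* $e$ is either the beginning of the episode or a pair $(s,a)$ that has just been played. From $e$, follow $b$ until termination, and denote the states visited by $s_1,s_2,\dots$. At the beginning of the episode, $s_1$ is the start state. Given a budget $\nu\in[1,n]$, set
$$\nu_1:=\nu,\qquad\nu_{t+1}:=\nu_t\,\pi(b(s_t)\mid s_t).$$
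An override $a$ at time $t$ has *share* $\nu_t\pi(a\mid s_t)$, and is *affordable* if its share is at least one. The shares at time $t$ sum to $\nu_t-\nu_{t+1}$. Consequently, on every path,
$$\text{all shares sum to at most }\nu,\quad\text{so at most }\nu\text{ overrides are affordable.}\tag{5}$$

Define $G_j(e;\nu)$ recursively as the optimal stopping value of this path with the following rewards. Reaching termination pays the payoff. Stopping at time $t$ pays
$$\max_{a\text{ affordable}}G_{j-1}\big((s_t,a);\ \nu_t\pi(a\mid s_t)\big).$$
An empty maximum is zero, and for $j=0$ no override counts as affordable. Thus $G_0(e;\nu)$ is the value of following $b$.

We claim that every policy started from $e$ has expected payoff at most $G_j(e;\nu)$ on the event that its later actions are $(j,\nu)$-covered. Its first override occurs at a randomized stopping time of the base path. If there is no override, it earns at most the payoff of that path. If the first override is not affordable, the episode is not covered. Otherwise, the remaining actions must be $(j-1,\nu')$-covered, where $\nu'$ is the share of that override. Induction on $j$ proves the claim. In particular,
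$$G_k(\text{beginning};n)\ge U_{k,n}.\tag{6}$$

**Step 2: estimation.** For $j=0,\dots,k$ we construct $[0,1]$-valued estimators $\hat G_j$ such that, for all $e$ and $\nu\in[1,n]$,
$$\mathbb P\big(|\hat G_j(e;\nu)-G_j(e;\nu)|>5(j+1)\delta\big)\le\delta/n.\tag{7}$$

Define the *$j$-chain* as follows. It starts at $X_0=(e,\nu)$. Its nonterminal state $X_t$ consists of $s_t$, $\nu_t$, and a fresh estimate $\hat G_{j-1}$ for every affordable override. The reward $z(X_t)$ is the largest of these estimates, or zero if there are none. The terminal state shows the payoff. This is a Markov chain, and we write $v$ for its stopping value.

Call a path *accurate* if all estimates on it have error at most $5j\delta$. By (5), and (7) for $j-1$, a path is accurate with probability at least $1-\delta$. For $j=0$ this holds trivially. The estimates are functions of $(s_t,\nu_t)$ and independent seeds, so observing them does not change the stopping value for the exact rewards. It follows that
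$$|v(X_0)-G_j(e;\nu)|\le(5j+1)\delta.\tag{8}$$

Let $\hat G_j$ be the median of $L$ independent runs of Theorem 5(1) on the $j$-chain. By Markov's inequality, each run is within $4\delta$ of $v(X_0)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-L/8}\le\delta/n$. With (8), this proves (7).

**Step 3: the cost of a path.** We claim that, from any state of a $j$-chain with initial budget $\nu$, a complete path takes at most
$$W_j(\nu):=H\nu(2Lf)^j$$
calls in expectation. Following $b$ takes at most $H$ calls in expectation, which settles $j=0$. For $j\ge1$, an estimate with share $\nu'$ takes at most $LfW_{j-1}(\nu')$ calls in expectation. By (5), the total is at most
$$H+Lf\cdot H\nu(2Lf)^{j-1}\le W_j(\nu).$$

**Step 4: the planner.** Start at the beginning of the episode with $j=k$ and $\nu=n$. Follow $b$ in the real environment, compute the estimates that form the $j$-chain, and apply the online rule of Theorem 5(2). When the rule stops, take the affordable override with the largest estimate. Then repeat from that entry point, with $j-1$ in place of $j$ and the override's share in place of $\nu$. If the rule stops where no override is affordable, follow $b$ forever.

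By (8), the expected reward $z$ at the stopping time of stage $j$ is at least $G_j-(5j+2)\delta$. On an accurate path, the true value $G_{j-1}$ of the chosen override is at least $z-5j\delta$. If no override is taken, the payoff is at least $z$. Inaccurate paths lose at most a further $\delta$. Stage $j$ therefore loses at most $(10j+3)\delta$ in expectation. Summing over the stages and using (6),
$$\mathbb E[r(S_T,A_T)]\ \ge\ U_{k,n}-\sum_{j=0}^k(10j+3)\delta\ \ge\ U_{k,n}-5(k+1)^2\delta\ =\ U_{k,n}-\varepsilon/3.$$
By Theorem 5 and Step 3,
$$\mathbb E[N_0+\dots+N_T]\ \le\ \sum_{j=0}^kfW_j(n)\ \le\ \bar N:=2f(2Lf)^kHn.$$

**Step 5: runtime.** By (1), any speed $\lambda\ge6\bar N/(\varepsilon H)$ loses at most another $\varepsilon/3$. This gives the first claim.

For the second claim, set $B:=\lceil3\bar N/\varepsilon\rceil$. Run the same planner and pad every step to exactly $B$ calls. If a step would need more than $B$ calls, follow $b$ from then on, still padding. By Markov's inequality, this happens during the episode with probability at most $\varepsilon/3$. The expected number of calls in the episode is now $BH$. By (1), any speed $\lambda\ge6B/\varepsilon$ loses at most $\varepsilon/3$ more.

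Since $L=O(\ln(1/\delta)\ln(en))$, both speeds have the stated form. $\square$

### A.3 Proof of Corollary 3

*Proof.* Replace the start state by a copy that is used only at step zero, and give this copy the uniform prior. At every other state, let the prior put mass $\gamma$ on $b(s)$ and mass $1/(H(K-1))$ on each other action.

An episode with at most $k$ overrides at steps $1,\dots,T$ has at most $k+1$ overrides in total. Its likelihood is at least $K^{-1}(KH)^{-k}\gamma^T$. Since $\mathbb P(T\ge t)=\gamma^t$, we have $\mathbb P(\gamma^T<\varepsilon/2)\le\varepsilon/2$. For $n:=2K(KH)^k/\varepsilon$, it follows that
$$U_{k+1,n}\ \ge\ V^\mu-\mathbb P^\mu(\text{more than $k$ overrides at steps }1,\dots,T)-\varepsilon/2.$$
Apply Theorem 2 with $k+1$ overrides, budget $n$, and accuracy $\varepsilon/2$. $\square$

### A.4 Proof of Theorem 4

*Proof.* Throughout, $H$ is large and $\lambda=H^x$.

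**Upper bounds.** Let $\mu$ be an optimal policy that overrides $b$ only at mistakes. Let $\tau_1<\tau_2<\dots$ be the times $t\ge1$ at which it meets a mistake. Given the past, each waiting time stochastically dominates a geometric variable on $\{1,2,\dots\}$ with parameter $q=m/H$. Hence
$$\mathbb P^\mu(\tau_j\le T)=\mathbb E^\mu[\gamma^{\tau_j}]\le\Big(\frac{\gamma q}{1-\gamma+\gamma q}\Big)^j=\Big(\frac{\gamma m}{1+\gamma m}\Big)^j\le\rho^j.$$

Fix $\varepsilon\in(0,1)$. Since $x>k$, Corollary 3 gives a variable-compute planner with regret at most $\rho^{k+1}+\varepsilon$ for all large $H$. If $k\ge1$, the same corollary with $k-1$ in place of $k$ gives a uniform-compute planner with regret at most $\rho^k+\varepsilon$. If $k=0$, the bound $\rho^0=1$ is trivial. Letting $\varepsilon\to0$ proves both upper bounds.

**The hard instances.** Fix an integer $j\ge0$, and set $\Lambda:=\lceil H/m\rceil$ and $\kappa:=(\ln H)/H$. Draw a hidden action $a^*$ uniformly from $\mathcal A$. Independently, draw hidden labels $u_1,u_2,\dots$ uniformly and independently from $\{1,\dots,\Lambda\}$.

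The states are the start state, an absorbing goal, and all *histories* $(a_0,y_1,a_1,\dots,a_{t-1},y_t)$ with $t\ge1$, actions $a_i$, and labels $y_i\in\{1,\dots,\Lambda\}$. The reward is one at the goal and zero elsewhere. The base policy plays the same fixed action everywhere.

Position $i\ge1$ of a history is *lucky* if $y_i=u_i$. A history is *armed* if $a_0=a^*$, it has at least $j$ overrides at positions $i\ge1$, and the first $j$ of them are at lucky positions. From an armed history, every action leads to the goal with probability $\kappa$. In every other case outside the goal, the transition appends the chosen action and a fresh uniform label.

Each such instance belongs to $\mathcal C_H(m,K)$. At the goal, at armed histories, and at histories that can no longer become armed, all actions are equally good. At any other history whose last position is not lucky, an override has value zero. A history can therefore be a mistake only if its last position is lucky, which has probability at most $1/\Lambda\le m/H$ after any transition.

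Playing $a^*$ and overriding at the first $j$ lucky positions shows that
$$V^*\ \ge\ \Big(\frac{\gamma/\Lambda}{1-\gamma+\gamma/\Lambda}\Big)^j\cdot\gamma\cdot\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}\ =\ \rho^j-o(1).\tag{9}$$

**Indistinguishability.** Let the *null instance* have the same states, rewards, and base policy, but no armed histories. A *request* is either a simulator call or a real step. Couple a planner's runs on the hard and null instances by using the same internal randomness and the same fresh labels. The runs agree until some request at an armed history is diverted to the goal.

The requests of the null run are independent of the hidden parameters and of the diversion coins. Any fixed history is armed with probability at most $\Lambda^{-j}$. A union bound gives
$$\mathbb P(\text{the runs differ within the first }J\text{ requests})\le J\kappa\Lambda^{-j}.\tag{10}$$

**Variable-compute lower bound.** Take $j=k+1$ and $J=\lceil\lambda H\ln H\rceil$. The right side of (10) is $O(H^{x-k-1}\ln^2H)=o(1)$. The real state in the null run is never the goal. So, with probability $1-o(1)$, the planner collects no reward during its first $J$ requests.

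If these requests consist of $h$ real steps and $N$ calls, all later rewards contribute at most
$$\gamma^{h+N/\lambda}\le\gamma^{J/\lambda}\le1/H.$$
Thus $V_\lambda=o(1)$ on average over the hidden parameters, uniformly over planners. By (9), some instance has regret at least $\rho^{k+1}-o(1)$.

**Uniform-compute lower bound.** Take $j=k$, and let the planner make $B$ calls per step. If $B\ge\lambda\ln H$, then on every instance
$$V_\lambda\le\frac{1-\gamma}{1-\gamma^{\ln H}}\le\frac{2}{\ln H},$$
so by (9) the regret is at least $\rho^k-o(1)$.

If $B<\lambda\ln H$, apply (10) with $J=B$. The runs differ before the first action with probability $O(H^{x-k-1}\ln^2H)=o(1)$. In the null run, the first action is independent of $a^*$. The planner therefore plays an action other than $a^*$ with probability at least $1-1/K-o(1)$, and then earns nothing. When it does play $a^*$, its expected return is at most $V^*$. By (9), its average regret is at least $(1-1/K)\rho^k-o(1)$, and so is its regret on some instance. $\square$
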